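# Minimum-Variance Liquidity Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear price-impact model of Huberman and Stanzl (2005), noise trades make even an immediate purchase risky. We determine how much of this risk a trader can remove by reacting to his fills. If the shocks have moments of all orders, the least variance of the cost of buying $Q$ shares in $N$ periods is $Q^{2/F_N+o(1)}$ as $Q\to\infty$, where $F_N$ is the $N$th Fibonacci number. If, in addition, round trips have positive expected cost, the low-variance part of the efficient frontier converges to an explicit staircase. With normal shocks, a constant price-impact slope, moving quotes and sales allowed, bringing the variance below $V$ takes $\log_\varphi\log Q+(8/\gamma+o(1))\log^2(1/V)$ periods as $V\to0$, uniformly in $Q\ge3$. Here $\varphi$ is the golden ratio and $\gamma\in[1/2,1)$ is explicit.

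## 1. Introduction

How certain can a trader make the cost of a large order? In the model of Almgren and Chriss (2000) he can avoid all risk by trading at once. Huberman and Stanzl (2005), henceforth HS, close this exit. Their trader submits each order together with noise traders, whose volume he does not know and whose price impact he shares. Every preset schedule for $Q$ shares, immediate execution included, then has a variance of order at least $Q^2$.

HS derive the time-consistent mean-variance strategy, which is a preset schedule. They define the efficient frontier, however, over all strategies that react to past fills. This paper asks where that frontier begins, and how many periods it takes to make the cost nearly riskless.

For a fixed number $N$ of periods and shocks with moments of all orders, the least variance is $Q^{2/F_N+o(1)}$ as $Q\to\infty$. The exponents for $N=1,2,3,\dots$ are thus
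$$2,\quad 2,\quad 1,\quad \tfrac23,\quad \tfrac25,\quad \tfrac14,\quad \tfrac2{13},\ \dots$$
They do not depend on the price-impact slopes, the speed of price reversion, or the volatility of news. The trader attains them without ever selling.

The same numbers govern the price of certainty. If round trips are also costly on average, the frontier below variance $Q^2$ becomes a staircase for large orders. Each step down in the Fibonacci sequence of exponents costs as much as moving a risk-neutral trader's deadline forward by one period.

We then let the horizon grow. Assume normal shocks, a constant slope, quotes that move, and a trader who may sell. The number of periods needed to reach a small variance $V$ splits into two terms. One depends only on the order size and equals $\log_\varphi\log Q$. The other depends only on $V$ and is asymptotic to an explicit multiple of $\log^2(1/V)$. The lower bounds hold for all strategies and match the upper bounds, leading constants included.

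Section 2 states the problem. Section 3 treats a fixed horizon, Section 4 the efficient frontier, and Section 5 the number of periods. Section 6 discusses earlier work and Section 7 concludes. The Appendix contains the proofs.

## 2. The Optimization Problem

A trader must buy $Q>0$ shares in $N$ periods. In period $n$ he sees the quote $\hat p_n$ and submits the order $q_n$. As in HS, prices obey
$$p_n=\hat p_n+\lambda_n(q_n+\eta_n),\qquad \hat p_{n+1}=\alpha\hat p_n+(1-\alpha)p_n+\varepsilon_{n+1}. \tag{1}$$
The slopes $\lambda_n>0$ and the updating weight $\alpha\in[0,1]$ are constants. The noise trades $\eta_n$ and the news $\varepsilon_n$ form independent i.i.d. sequences with mean zero and finite variances $\sigma_\eta^2>0$ and $\sigma_\varepsilon^2\ge0$.

Let $\mathcal F_n$ be generated by $\eta_1,\dots,\eta_n$ and $\varepsilon_1,\dots,\varepsilon_{n+1}$. A *strategy* is a sequence of square-integrable, $\mathcal F_{n-1}$-measurable orders $q_n$ that sum to $Q$. The shares still to be bought are $Q_1=Q$ and $Q_{n+1}=Q_n-q_n$, with $Q_{N+1}=0$. Note that $Q_{n+1}$ is chosen before $\eta_n$ is seen.

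The execution cost is $C=\sum_n(p_n-\hat p_1)q_n$. Summation by parts gives
$$C=G(Q_1,\dots,Q_N)+\sum_{n=1}^N\xi_n, \tag{2}$$
where, with $x_{N+1}=0$,
$$G(x)=\sum_{n=1}^N\lambda_n(x_n-x_{n+1})(x_n-\alpha x_{n+1}),\qquad \xi_n=\lambda_n(Q_n-\alpha Q_{n+1})\eta_n+Q_{n+1}\varepsilon_{n+1}.$$
The cost shocks $\xi_n$ are martingale differences. We study
$$V^*(Q,N)=\inf \operatorname{Var}[C],\qquad \mathfrak F(V)=\inf\{\mathbb E[C]:\operatorname{Var}[C]\le V\},$$
and $N(Q,V)$, the least $N$ for which some strategy has $\operatorname{Var}[C]\le V$.

REMARK 1. Variance is evaluated before trading starts, and the trader commits to his rule. Equivalently, he announces a target cost $c$ and minimizes $\mathbb E[(C-c)^2]$.

REMARK 2. For a preset schedule, $\operatorname{Var}[C]$ is a positive definite quadratic form in $(Q_1,\dots,Q_N)$. It is therefore at least a constant times $Q^2$. This applies to the time-consistent solution of HS for every level of risk aversion.

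REMARK 3. HS measure cost before $\varepsilon_1$ is realized, which adds $Q\varepsilon_1$ to $C$. The three theorems below are unaffected. In the lower bounds this term can be absorbed into an $\mathcal F_0$-measurable target, and in the upper bounds into $\xi_1$.

## 3. Risk-efficient Trade Execution

Let $F_1=F_2=1$ and $F_{k+1}=F_k+F_{k-1}$. We begin with the general result for a fixed horizon.

THEOREM 1. *Fix $N$ and the model parameters, and let $Q\to\infty$.*

*(i) There is a constant $K$ such that $V^*(Q,N)\ge Q^{2/F_N}/K$ for all large $Q$.*

*(ii) If $\eta_n$ and $\varepsilon_n$ are bounded, then $V^*(Q,N)=O(Q^{2/F_N})$. If they have moments of all orders, then $V^*(Q,N)=Q^{2/F_N+o(1)}$. Both upper bounds are attained with purchases only.*

The theorem does not require the absence of price manipulation. Because the upper bounds use no sales, it also holds under the sale and short-sale constraints considered by HS.

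### 3.1. THE THREE-PERIOD PROBLEM

Let $\alpha=\sigma_\varepsilon=0$ and $\lambda_n=\lambda$, and let $\eta_n=\pm\sigma_\eta$ with equal probability. Buying at once costs $\lambda Q(Q+\eta_1)$. The variance is $\lambda^2\sigma_\eta^2Q^2$, and no preset schedule does better.

Now suppose that after a favorable fill the trader sells $x=\sqrt{2\sigma_\eta Q}$ shares in period 2 and buys them back in period 3. This adds $\lambda x(x+\eta_3)$ to his cost. The term $\lambda x^2$ erases the difference between the two fills, and the variance falls to $\lambda^2\sigma_\eta^3Q$.

The example works because price-impact costs are quadratic in the position, while risk is linear. A large shock can be traded for a much smaller one.

### 3.2. OPTIMAL TRADING BEHAVIOR

The following intuition guides both halves of the proof. The shock $\xi_n$ is of order $Q_n$. By the time it is observed, $Q_{n+1}$ has been chosen, so the first quantity that can respond is $Q_{n+2}$. This quantity enters $G$ mainly through the product $Q_{n+1}Q_{n+2}$. Offsetting the shock therefore requires
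$$Q_n\lesssim Q_{n+1}Q_{n+2}.$$
The last two shocks cannot be offset. If the standard deviation of the cost is to be of order $t$, then $Q_N$ and $Q_{N-1}$ must be at most of order $t$. Working backwards, the positions can be as large as $t,t,t^2,t^3,t^5,\dots$, and the first one is $Q$.

The trader accordingly leaves about $Q^{F_{N+1-n}/F_N}$ shares for periods $n,\dots,N$. After a favorable shock he speeds up, and after an unfavorable one he slows down.

## 4. The Efficient Frontier

For $M\le N$, let
$$m_M=\min\{G(y): y_1=1,\ y_n=0\text{ for }n>M\}.$$
Then $m_MQ^2$ is the expected cost of a risk-neutral trader who must finish in period $M$. With a constant slope, $m_M=\frac\lambda2\left[1-\alpha+\frac{1+\alpha}{M}\right]$.

THEOREM 2. *Suppose the shocks have moments of all orders and $G(0,x_2,\dots,x_N)$ is positive definite, that is, every nonzero preset round trip has positive expected cost. If $2\le k\le N-1$ and $1/F_{k+1}<\beta<1/F_k$, then*
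$$\lim_{Q\to\infty}\frac{\mathfrak F(Q^{2\beta})}{Q^2}=m_{N-k}.$$
*If $\beta<1/F_N$, no strategy has variance at most $Q^{2\beta}$ once $Q$ is large.*

Positive definiteness is the strict form of the no-manipulation condition of HS. It always holds for a constant slope.

A large trader thus spends $N-k$ periods buying nearly the whole order as if he were risk-neutral. He uses the last $k$ periods, and a vanishing fraction of the order, to remove risk. Table I gives an example. No preset schedule meets any of the budgets listed there when $Q$ is large.

*Table I. The limiting frontier for $N=6$, $\alpha=0$ and a constant slope*

| Variance budget $Q^{2\beta}$ | Limit of expected cost$/(\lambda Q^2)$ |
|---|---|
| $1<2\beta<2$ | $5/8$ |
| $2/3<2\beta<1$ | $2/3$ |
| $2/5<2\beta<2/3$ | $3/4$ |
| $1/4<2\beta<2/5$ | $1$ |
| $2\beta<1/4$ | infeasible |

## 5. The Number of Trading Periods

In this section $\lambda_n=\lambda$ and the shocks are normal. We also assume $\alpha<1$ or $\sigma_\varepsilon>0$, since otherwise the quote never moves.

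A period that takes the remaining position from $x$ to $y$ produces a cost shock with variance
$$v(x,y)=\lambda^2\sigma_\eta^2(x-\alpha y)^2+\sigma_\varepsilon^2y^2 .$$
Two constants matter. The first is the variance generated by reversing a unit position,
$$s^2=v(1,-1)=(1+\alpha)^2\lambda^2\sigma_\eta^2+\sigma_\varepsilon^2 .$$
The second, $\kappa$, is the least variance with which a preset schedule of unlimited length can close a unit position. It is the positive root of
$$\kappa^2+\left[\sigma_\varepsilon^2-(1-\alpha^2)\lambda^2\sigma_\eta^2\right]\kappa-\lambda^2\sigma_\eta^2\sigma_\varepsilon^2=0. \tag{3}$$
Put $\gamma=s^2/(s^2+\kappa)$ and $\varphi=(1+\sqrt5)/2$. Since $0<\kappa\le\lambda^2\sigma_\eta^2$, we have $1/2\le\gamma<1$.

THEOREM 3. *Under the assumptions of this section,*
$$N(Q,V)=\log_\varphi\log Q+\left(\frac8\gamma+o(1)\right)\log^2\frac1V ,$$
*where $o(1)\to0$ as $V\to0$, uniformly in $Q\ge3$.*

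The uniformity yields two consequences. For each sufficiently small fixed $V$,
$$N(Q,V)=\log_\varphi\log Q+O(1)\qquad(Q\to\infty).$$
For each fixed $Q\ge3$,
$$V^*(Q,N)=\exp\left(-(1+o(1))\sqrt{\gamma N/8}\right)\qquad(N\to\infty).$$
In particular, if all impact is permanent and there is no news, then $\gamma=1/2$ and $\log V^*(Q,N)\sim-\sqrt N/4$, whatever the values of $\lambda$ and $\sigma_\eta$.

Here is the intuition for the second term. After the Fibonacci phase the trader is some amount $w$ under his target, and he spends this cushion on round trips. Overshooting cannot be repaired, because further trading only adds to expected cost. To keep the chance of overshooting below $e^{-z}$, he can commit to a variance of at most about $w^2/(2z)$. Part of this commitment must be reserved for closing the position, so only the fraction $\gamma$ is used in each period.

A small cushion is nearly a martingale. The paths on which it fails to shrink are measured by $\mathbb E[\sqrt w]$, which falls at the rate $\gamma/(16z)$ per period. Hence $dz/dN=\gamma/(16z)$, or $z^2=\gamma N/8$.

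Unlike the Fibonacci phase, this phase needs sales.

PROPOSITION 1. *Under the assumptions of this section, for each $Q>0$ the variance of strategies that never sell is bounded away from zero, uniformly in $N$.*

## 6. Extant Literature

Almgren and Chriss (2000) compute the frontier of preset schedules, and Almgren (2003) adds risk to the execution price itself. HS supply the model used here and its time-consistent solution. Our results do not conflict with that solution. They show that it does not trace out the frontier defined in Remark 1 of HS.

The closest work is by Almgren and Lorenz (2007) and Lorenz and Almgren (2011). The idea of reducing variance by spending trading gains on price impact is theirs, as is the observation that the benefit grows with order size. Their adaptive frontiers, and those of Forsyth (2011) and Tse et al. (2013), are computed numerically. Min, Moallemi and Maglaras (2022) solve an adaptive problem in closed form for conditional value-at-risk in continuous time. These papers have no simultaneous noise trades, so that trading faster removes the risk. To our knowledge, neither the least variance in the HS model nor the rates in Theorems 1–3 have been studied before.

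Several ideas in the proofs have antecedents elsewhere. Replacing variance by distance from a target is standard since Li and Ng (2000). Correcting the previous round's error by feedback, with a doubly exponential gain, recalls the coding scheme of Schalkwijk and Kailath (1966). Taking positions proportional to a cushion is the portfolio-insurance rule studied by Black and Perold (1992). Gurel-Gurevich, Peres and Zeitouni (2013) and Armstrong and Zeitouni (2014) ask how well a controlled martingale can be steered to a point. Their steps have variances bounded away from zero, and their rates are polynomial.

## 7. Concluding Remarks

Noise trades put a floor of order $Q^2$ under the variance of every preset schedule. A trader who reacts to his fills can go far below this floor, and the one-period delay in learning each fill determines how far.

The results are asymptotic, and we make no claim about their size in a particular calibration. They also take variance at face value. The strategies give back favorable surprises, which suits an agent who is judged by his distance from an announced price, but not an investor who always prefers to pay less.

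We have not determined the exponents for heavy-tailed shocks or the frontier exactly at the edges of its steps. Longer delays in reporting fills are another natural extension.

## Appendix

Let $\underline\lambda$ and $\bar\lambda$ be the smallest and largest slopes, and put $\zeta_n=\bar\lambda|\eta_n|+|\varepsilon_{n+1}|$. We write $\|\cdot\|$ for the $L^2$ norm and set $F_0=0$, $F_{-1}=1$. The letter $K$ denotes positive constants that may change from line to line and never depend on $Q$ or $V$.

LEMMA 1. *Let $N\ge3$ and $\rho=\underline\lambda/(24\bar\lambda)$. Let $a_1=Q$ and $0<a_{n+1}\le\rho a_n$ for $n<N$. Let $S$ be $\mathcal F_1$-measurable, and put $\tilde\zeta_1=\zeta_1+|S|/Q$ and $\tilde\zeta_n=\zeta_n$ for $n>1$. There is a strategy with purchases only and $a_n/2\le Q_n\le 3a_n/2$ such that*
$$C+S=G(a)+\xi_{N-1}+\xi_N+R,\qquad |R|\le\frac32\sum_{n=1}^{N-2}a_n\left(\tilde\zeta_n-\frac{\underline\lambda\,a_{n+1}a_{n+2}}{12\,a_n}\right)_+ .$$

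*Proof.* Let $I_j=[a_j/2,3a_j/2]$. If $x_j\in I_j$ for all $j$, then $x$ is decreasing and, for $j\ge2$,
$$\partial_jG=2(\lambda_j+\alpha\lambda_{j-1})x_j-(1+\alpha)(\lambda_{j-1}x_{j-1}+\lambda_jx_{j+1})\le6\bar\lambda a_j-\tfrac12\underline\lambda a_{j-1}\le-\tfrac14\underline\lambda a_{j-1}.$$
Set $Q_2=a_2$. For $1\le n\le N-2$ define
$$\Delta_n(x)=G(Q_1,\dots,Q_{n+1},x,a_{n+3},\dots)-G(Q_1,\dots,Q_{n+1},a_{n+2},a_{n+3},\dots).$$
This function is strictly decreasing on $I_{n+2}$. It takes every value of modulus at most $\underline\lambda a_{n+1}a_{n+2}/8$ there.

Let $\tilde\xi_1=\xi_1+S$ and $\tilde\xi_n=\xi_n$ for $n>1$. Choose $Q_{n+2}\in I_{n+2}$ to minimize $|\Delta_n(Q_{n+2})+\tilde\xi_n|$. This choice is $\mathcal F_n$-measurable, as required. Since $|\tilde\xi_n|\le\frac32a_n\tilde\zeta_n$, the minimum is at most the $n$th term of the stated bound. Finally, the $\Delta_n(Q_{n+2})$ sum to $G(Q_1,\dots,Q_N)-G(a)$, so the claim follows from (2). □

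LEMMA 2. *Let $\pi(r)=\sup_u\mathbb P(|\eta_1-u|\le r)$, and take $r_n\in(0,1]$ with $\pi(r_n)<1$. For $t,B\ge1$ define*
$$b_{N+2}=t,\qquad b_{N+1}=B,\qquad b_n=K_0\,b_{n+1}b_{n+2}/r_n,\qquad K_0=2+(8\bar\lambda+5)/\underline\lambda .$$
*For every strategy and every target $c$,*
$$\mathbb P(|Q_n|>b_n\text{ for some }n)\le\left[\mathbb P(|C-c|>Bt)+\frac{2\,\mathbb E[\zeta_1^2]}{B^2}\right]\prod_{n=1}^N\frac1{1-\pi(r_n)} .$$

*Proof.* Define the events
$$E_{N+1}=\{|C-c|\le Bt\},\qquad E_n=E_{n+1}\cap\{|Q_n|\le b_n,\ \zeta_n\le b_{n+1}\}.$$
Put $e_n=Q_n-\alpha Q_{n+1}$ and $\lambda_{N+1}=0$. By (2),
$$C-c=A_n+\lambda_ne_n\eta_n+T_n,$$
where
$$T_n=\sum_{j=n+1}^N\left[(\alpha\lambda_j+\lambda_{j+1})Q_{j+1}^2-(1+\alpha)\lambda_jQ_jQ_{j+1}+\xi_j\right].$$
The remainder $A_n$ involves only $c$, $Q_1,\dots,Q_{n+1}$, $\xi_1,\dots,\xi_{n-1}$ and $\varepsilon_{n+1}$. Hence $(A_n,e_n)$ is independent of $\eta_n$.

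For $j\le N$ we have $b_j\ge2b_{j+1}$ and $b_j\ge 2b_{j+2}$. On $E_{n+1}$, the $j$th term of $T_n$ is at most $(4\bar\lambda+2)b_jb_{j+1}$ in modulus. These bounds at least halve as $j$ increases, and $Bt\le b_{n+1}b_{n+2}$. Therefore, on $E_{n+1}$,
$$|A_n+\lambda_ne_n\eta_n|\le\tau_n:=(8\bar\lambda+5)b_{n+1}b_{n+2}.$$

Let $D_n=\{\lambda_n|e_n|>\tau_n/r_n\}$. Independence gives $\mathbb P(D_n\cap E_{n+1})\le\pi(r_n)\mathbb P(D_n)$. Consequently
$$\mathbb P(E_{n+1}^c\cup D_n)\le\mathbb P(E_{n+1}^c)+\pi(r_n)\,\mathbb P(E_{n+1}^c\cup D_n).$$
On $E_{n+1}\setminus D_n$ we have $|Q_n|\le|e_n|+b_{n+1}\le b_n$. Thus
$$\mathbb P(E_n^c)\le\frac{\mathbb P(E_{n+1}^c)}{1-\pi(r_n)}+\frac{\mathbb E[\zeta_1^2]}{b_{n+1}^2}.$$
Iterate, and use $\sum_{n\le N}b_{n+1}^{-2}\le2/B^2$. □

*Proof of Theorem 1.* (i) Since $\eta_1$ is not constant, $\pi(r)<1$ for some $r\in(0,1]$. Apply Lemma 2 with $r_n=r$, $c=\mathbb E[C]$ and $B$ large. Each $b_n$ is a constant times $t^{F_{N+1-n}}$. By Chebyshev's inequality, for every $p>0$ there is a $K$ such that
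$$t\ge1,\ \operatorname{Var}[C]\le t^2\quad\Longrightarrow\quad\mathbb P\left(|Q_n|\le Kt^{F_{N+1-n}}\text{ for all }n\right)\ge1-p. \tag{4}$$
Take $p=1/2$ and $n=1$. As $Q_1=Q$ is not random, $Q\le K\max(1,\operatorname{Var}[C])^{F_N/2}$. This proves (i).

(ii) For $N\le2$, buy at once. For $N\ge3$, take $B\ge1$ and
$$a_n=B\,u^{F_{N+1-n}}\rho^{F_{N-1-n}},$$
with $u$ determined by $a_1=Q$. Then $a_{n+1}a_{n+2}=Ba_n$, $a_{N-1}=Bu$ and $a_N=\rho Bu$. When $Q/B$ is large, $u\ge\rho^{-2}$, and backward induction gives $a_{n+1}/a_n=B/a_{n+2}\le B/a_N\le\rho$ for $n\le N-2$. Lemma 1 yields
$$\|C+S-G(a)\|\le KB\,(Q/B)^{1/F_N}+KQ\max_n\left\|(\tilde\zeta_n-\underline\lambda B/12)_+\right\|. \tag{5}$$
Take $S=0$. For bounded shocks, a large constant $B$ makes the last term vanish. If all moments are finite, take $B=Q^\delta$ with $\delta>0$ arbitrarily small. The last term then tends to zero, and the first is $O(Q^{1/F_N+\delta})$. □

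*Proof of Theorem 2.* The last assertion follows from Theorem 1(i). Put $M=N-k$.

*Lower bound.* Consider strategies with $\operatorname{Var}[C]\le Q^{2\beta}$. Since $\beta F_k<1$, (4) shows that $Q_n/Q\to0$ in probability for each $n>M$. Let $g(y_{M+1},\dots,y_N)$ be the minimum of $G(1,y_2,\dots,y_N)$ over $y_2,\dots,y_M$. By positive definiteness, $g$ is continuous and bounded below, and $g(0)=m_M$. By (2),
$$\mathbb E[C]/Q^2\ge\mathbb E\left[g(Q_{M+1}/Q,\dots,Q_N/Q)\right].$$
Fatou's lemma gives $\liminf\mathbb E[C]/Q^2\ge m_M$.

*Upper bound.* Let $y$ be the unique minimizer defining $m_M$. The cross terms of $G$ have negative coefficients, so $G(|y|)\le G(y)$, and hence $y\ge0$. If $j\le M$ were the first index with $y_j=0$, then $\partial_jG(y)<0$, a contradiction. Thus $y_M>0$.

Set $Q_n=Qy_n$ for $n\le M$. In periods $M,\dots,N$, use the strategy behind (5) for the order $Qy_M$ and horizon $k+1\ge3$, with $S=\xi_1+\dots+\xi_{M-1}$ and $B=Q^\delta$. The law of $S/Q$ does not depend on $Q$ and has all moments. Hence
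$$\left\|C-G(Qy_1,\dots,Qy_M,a_2,\dots,a_{k+1})\right\|=O\left(Q^{1/F_{k+1}+\delta}\right).$$
For small $\delta$ this is $o(Q^\beta)$. Also $a_2/a_1=B/a_3\le1/(\rho u)\to0$, so $\mathbb E[C]/Q^2\to m_M$. □

From here on the assumptions of Section 5 are in force, and constants do not depend on $N$. Let $Z$ be standard normal and $h=\lambda(1+\alpha)/2$. Equation (2) becomes
$$C=\tfrac12\lambda(1-\alpha)Q^2+\sum_{n=1}^N(hq_n^2+\xi_n).$$
Given $\mathcal F_{n-1}$, the shock $\xi_n$ is centered normal with variance $v(Q_n,Q_{n+1})$. For a target $c$, define the *cushion*
$$w_n=c-\tfrac12\lambda(1-\alpha)Q^2-\sum_{j\le n}(hq_j^2+\xi_j),$$
so that $w_N=c-C$.

Let $\kappa_L$ be the least variance of a preset $L$-period schedule for one share. Then $\kappa_1=\lambda^2\sigma_\eta^2$ and
$$\kappa_{L+1}=\min_y\{v(1,y)+\kappa_Ly^2\}=\frac{\lambda^2\sigma_\eta^2(\sigma_\varepsilon^2+\kappa_L)}{\alpha^2\lambda^2\sigma_\eta^2+\sigma_\varepsilon^2+\kappa_L}.$$
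This map is nondecreasing and at most $\kappa_1$. So $\kappa_L$ decreases to its largest fixed point, which is the root $\kappa$ of (3). In particular,
$$v(x,y)+\kappa y^2\ge\kappa x^2. \tag{6}$$

We need one more inequality. From $(x-\alpha y)^2\le(1+\alpha)(x^2-y^2)+(1+\alpha)^2y^2$ we get
$$v(x,y)\le s^2y^2+(1+\alpha)\lambda^2\sigma_\eta^2(x^2-y^2).$$
Apply this to the second term of $v=\gamma v+(1-\gamma)v$, and use $(1-\gamma)s^2=\gamma\kappa$. With $d=(1-\gamma)(1+\alpha)\lambda^2\sigma_\eta^2$, the result is
$$v(x,y)+dy^2\le\gamma\,[v(x,y)+\kappa y^2]+dx^2. \tag{7}$$

Finally, let $H(w,\sigma^2)=\mathbb E[(\sigma Z-w)_+^2]$. This function is nonincreasing in $w$ and nondecreasing in $\sigma^2$.

LEMMA 3. *For every strategy, every $\mathcal F_{n-1}$-measurable $U$, and either sign,*
$$\mathbb E\Big[\Big(\pm\sum_{j\ge n}\xi_j-U\Big)_+^2\,\Big|\,\mathcal F_{n-1}\Big]\ge H\left(U,\,v(Q_n,Q_{n+1})+\kappa Q_{n+1}^2\right)\ge H(U,\kappa Q_n^2).$$

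*Proof.* The second inequality follows from (6). The first is an equality for $n=N$. For $n<N$, backward induction bounds the expectation given $\mathcal F_n$ from below by $H(U\mp\xi_n,\kappa Q_{n+1}^2)$. Now integrate over the normal variable $\xi_n$. □

*Proof of Proposition 1.* Without sales, $0\le\sum hq_n^2\le hQ^2$. If $w_0\le hQ^2/2$, then $C-c\ge\sum\xi_n-hQ^2/2$. Otherwise $c-C\ge-\sum\xi_n-hQ^2/2$. In both cases Lemma 3 gives $\mathbb E[(C-c)^2]\ge H(hQ^2/2,\kappa Q^2)>0$. □

LEMMA 4. *For each $\gamma'>\gamma$ there is a $K$ such that, for every strategy and target and all $0\le n\le N$,*
$$\mathbb E[w_N^2\mid\mathcal F_n]\ge K^{-1}\exp\left(-\sqrt{\gamma'(N-n)/8}\right)\quad\text{on }\{\max(|w_n|,|Q_{n+1}|)\ge1\}.$$

*Proof.* **A test function.** Fix a small $\delta\in(0,1)$. Take a smooth function $p:\mathbb R\to[0,2]$ with $|p'|\le\delta$, equal to $2$ near $-\infty$ and to $0$ on $[\log\delta,\infty)$. Define $\psi$ on $(0,\infty)$ by
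$$w\psi'(w)=p(\log w)\,\psi(w),\qquad \psi(w)=w^2\text{ near }0.$$
Then $\psi$ is nondecreasing and constant on $[\delta,\infty)$. Also $\psi(w)/w^2$ is nonincreasing, and $\psi(w)\le\min(w,1)^2$.

We have $w^2\psi''/\psi=p^2-p+p'\ge-\frac14-\delta$, and $\psi''=0$ beyond $\delta$. Therefore
$$\tfrac12\psi''\ge-\nu\,\omega\psi,\qquad\text{where }\ \omega(w)=\frac1{w^2(1+w)},\quad\nu=\frac{(1+\delta)(1+4\delta)}8. \tag{8}$$
Put $k_0=4h/\kappa$, and fix $\delta$ so small that $\nu\gamma/2+k_0\delta<\gamma'/16$. Define
$$\Psi(w,x)=\psi(w)\left[1-\nu d\,x^2\omega(w)\right]\quad(w>0),\qquad\Psi(w,x)=0\quad(w\le0).$$
For a large constant $z_0$, let $z_m=(z_0^2+\gamma'm/8)^{1/2}$ and $\Gamma_m=e^{-z_m}z_m^{-4}$. Writing $Y_n=\mathbb E[w_N^2\mid\mathcal F_n]$, we prove by backward induction that
$$Y_n\ge\Gamma_{N-n}\Psi(w_n,Q_{n+1}). \tag{9}$$
This is clear for $n=N$, and whenever $w_n\le0$.

For the induction step, abbreviate
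$$m=N-n,\quad z=z_m,\quad w=w_n>0,\quad x=Q_{n+1},\quad y=Q_{n+2},$$
$$v=v(x,y),\qquad \Sigma^2=v+\kappa y^2,\qquad U=w-h(x-y)^2.$$
By (6), both $x^2$ and $y^2$ are at most $\Sigma^2/\kappa$. Hence $0\le w-U\le k_0\Sigma^2$.

**Case 1: $U\le\sqrt{2z}\,\Sigma$.** Since $-w_N\ge\sum_{j>n}\xi_j-U$, Lemma 3 gives, for large $z$,
$$Y_n\ge H(U,\Sigma^2)\ge\Sigma^2\,\mathbb E[(Z-\sqrt{2z})_+^2]\ge\Sigma^2e^{-z}z^{-2}. \tag{10}$$
Moreover $w\le\sqrt{2z}\,\Sigma+k_0\Sigma^2$, so $\psi(w)\le\min(w,1)^2\le3z\Sigma^2$ for large $z$. Thus (9) holds.

**Case 2: $U>\sqrt{2z}\,\Sigma$.** All error terms below refer to $z\to\infty$ and are uniform in $(w,x,y)$. The next cushion has the law of $U-\sqrt vZ$. As $Y_{n+1}\ge0$, we may restrict its expectation to $|Z|\le z^{1/4}$:
$$Y_n\ge\Gamma_{m-1}J,\qquad J=\mathbb E\left[\Psi(U-\sqrt vZ,y);\,|Z|\le z^{1/4}\right].$$
The discarded event has probability $o(1/z)$. On the retained event, $\sqrt v|Z|\le Uz^{-1/4}$, so $\psi$ and $\omega$ vary only by factors $1+o(1)$.

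Expand $\psi$ to second order around $U$. The linear term vanishes by symmetry. Using (8) and $\Sigma^2\omega(U)\le1/(2z)$, and then (7), we obtain
$$J\ge\psi(U)\left[1-\nu\,\omega(U)(v+dy^2)-o(1/z)\right]\ge\psi(U)\left[1-\nu d\,x^2\omega(U)-\frac{\nu\gamma/2+o(1)}z\right].$$

Next we replace $U$ by $w$. Since $|\omega'|$ is decreasing and $|\omega'(U)|\le3\omega(U)/U$,
$$x^2[\omega(U)-\omega(w)]\le\frac{3k_0\Sigma^4}{\kappa U^3(1+U)}=O(z^{-2}).$$
If $U\ge\delta$, then $\psi(U)=\psi(w)$. If $U<\delta$, then $w/U\le1+k_0\delta/(2z)$, and so
$$\psi(U)\ge(U/w)^2\psi(w)\ge(1-k_0\delta/z)\,\psi(w).$$
Because $x^2\omega(w)=O(1/z)$, these estimates combine to give
$$J\ge\Psi(w,x)\left[1-\frac{\nu\gamma/2+k_0\delta+o(1)}z\right]\ge\Psi(w,x)\,e^{-\gamma'/(16z)}$$
for $z\ge z_0$. Since $z_m-z_{m-1}\ge\gamma'/(16z_m)$, this proves (9).

**Conclusion.** Suppose $\max(|w_n|,|Q_{n+1}|)\ge1$. The case $n=N$ is trivial. For $n<N$, write $w=w_n$, $x=Q_{n+1}$, $m=N-n$ and $z=z_m$. Lemma 3 gives $Y_n\ge H(w,\kappa x^2)$. With $z_0$ large, there are three possibilities.

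- If $w\le-1$, then $Y_n\ge1$ by Jensen's inequality.
- If $w>\sqrt{2z\kappa}\,|x|$, then $w\ge1$, and (9) gives $Y_n\ge\Gamma_m\psi(1)/2$.
- Otherwise $w\le\sqrt{2z\kappa}\,|x|$ and $\kappa x^2\ge1/(2z)$. The estimate in (10) then gives $Y_n\ge\Gamma_m$.

Thus $Y_n\ge\Gamma_m/K$. Since $\gamma'>\gamma$ was arbitrary, the factor $z_m^{-4}$ can be absorbed into the exponential. □

LEMMA 5. *Let $0<\gamma'<\gamma$. For every sufficiently small $\theta>0$ there is a $K$ with the following property. A trader who has no shares left to buy and has cushion $w$ can, for any $m$, trade bounded round trips for $m$ periods so that his final cushion $w_{\rm end}$ satisfies*
$$\mathbb E[w_{\rm end}^2]\le Ke^{\theta w/2}\exp\left(-\sqrt{\gamma'm/8}\right)+w_-^2 .$$

*Proof.* Choose $\delta>0$ and integers $L$ and $P$ such that, with $T=P+L+1$ and $\bar s^2=s^2+\kappa_L$,
$$\gamma'':=\frac{Ps^2}{(1+\delta)\,\bar s^2\,T}>\gamma'.$$

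**The unit block.** Let $\epsilon>0$ be small. A unit block lasts $T$ periods. In its first period the position moves from $0$ to $1$. It is then reversed, $1\to-1\to1\to\cdots$, up to $P$ times. The reversals stop as soon as a period's cost shock exceeds $\epsilon^{-1/2}$ in modulus. The position is then closed by the preset $L$-period schedule with variance $\kappa_L$, and any remaining periods are idle.

Let $A=\sum hq_j^2$ and $W=\sum\xi_j$ over the block. Then $h\le A\le\bar A$ for a constant $\bar A$. The conditional variances in the block sum to at most $\bar v=(P+1)s^2+\kappa_L$, so
$$\mathbb E[e^{uW}]\le e^{u^2\bar v/2}\qquad(u\in\mathbb R). \tag{11}$$
As $\epsilon\to0$, all $P$ reversals take place with probability tending to one. Hence $\mathbb E[W^2]\ge(1-o(1))Ps^2$.

For $0\le j\le P$, consider the preset block with exactly $j$ reversals. Let $W_j$ be the sum of its shocks from the $j$th reversal onwards, counting the opening trade as reversal $0$. This variable is centered normal with variance at most $\bar s^2$. By the stopping rule, $W\le P\epsilon^{-1/2}+\max_jW_j$. Therefore, for $u\ge P\epsilon^{-1/2}$,
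$$\mathbb E[(W-u)_+^2]\le(P+1)\,\bar s^2\exp\left(-\frac{(u-P\epsilon^{-1/2})^2}{2\bar s^2}\right). \tag{12}$$

**One scaled block.** Fix $\theta\le2h/\bar v$, and let $f(w)=\sqrt{(e^{\theta w}-1)_+}$. A trader with $w\le0$ does nothing. A trader with $w>0$ runs the unit block with all positions multiplied by
$$\ell=\epsilon t/\theta,\qquad t=1-e^{-\theta w}\le\min(1,\theta w).$$
His new cushion is $w'=w-\ell^2A-\ell W$. Since $A\ge h$,
$$f(w')\le f(w)\sqrt{(1+X)_+},\qquad X=\frac{\exp(-t\epsilon W-t^2\epsilon^2h/\theta)-1}{t}.$$
By (11) and the choice of $\theta$, $\mathbb E[X]\le0$. Taylor's theorem gives $|X+\epsilon W|\le K\epsilon^2(1+W^2)e^{|W|}$, uniformly in $t\in(0,1]$. For all real $x$ we have
$$\sqrt{(1+x)_+}\le1+x/2-x^2/8+|x|^3.$$
It follows that, uniformly in $w>0$,
$$\mathbb E[f(w')]\le f(w)\left[1-(1-o(1))\,\epsilon^2Ps^2/8\right]. \tag{13}$$

To bound the overshoot, note that $w/\ell\ge1/\epsilon$, $\ell\le\epsilon/\theta$ and $\ell^2\le f(w)/\theta^2$. By (12),
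$$\mathbb E[(w'_-)^2]\le\ell^2\,\mathbb E\left[\left(W-1/\epsilon+\epsilon\bar A/\theta\right)_+^2\right]\le f(w)\exp\left(-\frac{1-o(1)}{2\epsilon^2\bar s^2}\right). \tag{14}$$

**Iteration.** For a large constant $z_0$, put $z_i=(z_0^2+\gamma'Ti/8)^{1/2}$. Choose $K_1\ge1$ such that $w^2\le K_1e^{-z_0}f(w)$ for all $w>0$. We claim that with $i$ blocks the trader can achieve
$$\mathbb E[w_{\rm end}^2]\le K_1e^{-z_i}f(w)+w_-^2. \tag{15}$$
This holds for $i=0$ and for $w\le0$. Otherwise put $z=z_{i-1}$, and run the first block with $\epsilon^{-2}=2(1+\delta)\bar s^2z$. By the induction hypothesis, (13) and (14),
$$\mathbb E[w_{\rm end}^2]\le K_1e^{-z}f(w)\left[1-(1-o(1))\frac{\gamma''T}{16z}+e^{-\delta z/2}\right]\le K_1e^{-z}f(w)\,e^{-\gamma'T/(16z)}$$
for $z\ge z_0$. Since $z_i-z_{i-1}\le\gamma'T/(16z_{i-1})$, (15) follows.

Take $i=\lfloor m/T\rfloor$. Then $z_i\ge\sqrt{\gamma'm/8}$ when $z_0$ is large, and $f(w)\le e^{\theta w/2}$. □

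*Proof of Theorem 3.* **Lower bound.** Consider an $N$-period strategy with $\operatorname{Var}[C]\le V$, and put $c=\mathbb E[C]$. We extend it by idle periods when necessary. We first show that there is a constant $K_1$ such that, for $n\ge1$,
$$K_1\varphi^{n+1}<\log Q\quad\Longrightarrow\quad\mathbb P\left(\max(|w_n|,|Q_{n+1}|)\ge1\right)\ge\tfrac14. \tag{16}$$

Suppose this probability is below $1/4$. Modify the strategy by buying all remaining shares in period $n+1$. Its cost $C'$ satisfies
$$C'-c=-w_n+hQ_{n+1}^2+\lambda Q_{n+1}\eta_{n+1}.$$
Choose a constant $B\ge1$ such that
$$\mathbb P(1+h+\lambda|\eta_1|>B)+2\,\mathbb E[\zeta_1^2]/B^2<\tfrac14 .$$
Apply Lemma 2 to the modified strategy, with horizon $n+1$, $t=1$ and $r_{n+2-j}=2^{-j-1}\min(1,\sigma_\eta)$ for $j\ge1$. The bracket in that lemma is below $1/2$. Since $\pi(r)\le r/\sigma_\eta$, the product is at most $2$. Hence $Q\le b_1$.

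The numbers $l_j=\log b_{n+2-j}$ start from $l_{-1}=0$ and $l_0=\log B$, and satisfy $l_j\le l_{j-1}+l_{j-2}+Kj$. So each term of the sequence $l_j+K(j+3)$ is at most the sum of the two preceding terms. It follows that $l_j\le K_1\varphi^j$, and thus $\log Q\le K_1\varphi^{n+1}$. This proves (16).

Let $n$ be the largest positive integer satisfying the premise of (16), or $n=0$ if there is none. Then $n\ge\log_\varphi\log Q-K$. The conclusion of (16) also holds for $n=0$, because $Q\ge3$. By Lemma 4, for any $\gamma'>\gamma$,
$$V\ge\frac1{4K}\exp\left(-\sqrt{\gamma'(N-n)_+/8}\right).$$
For small $V$ this forces
$$N\ge\log_\varphi\log Q+(8/\gamma'-o(1))\log^2(1/V),$$
uniformly in $Q\ge3$.

**Upper bound.** Put $z=\log(1/V)\ge1$ and $f_j=\varphi^j+j+3$. Then
$$f_{j-1}+f_{j-2}-f_j=j,\qquad f_j+1\le f_{j+1}\le2f_j,\qquad f_j\le2^{j+1}\quad(j\ge3).$$
Fix a large constant $u_0\ge24$. Suppose first that $Q\ge\sqrt z\,u_0^{f_3}$, and let $n\ge3$ be the largest integer with $\sqrt z\,u_0^{f_n}\le Q$. Then $n\le\log_\varphi\log Q$, and $Q=\sqrt z\,u^{f_n}$ for some $u\in[u_0,u_0^2]$.

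Apply Lemma 1 with horizon $n$, $S=0$ and $a_i=\sqrt z\,u^{f_{n+1-i}}$. With $j=n+1-i$, we have $a_{i+1}a_{i+2}/a_i=\sqrt z\,u^j$. Normal tails give $\|(\zeta_1-b)_+\|\le Ke^{-b^2/K}$ for $b\ge0$. Hence
$$\|R\|\le K\sum_{j\ge3}\sqrt z\,u^{f_j}\exp(-zu^{2j}/K)\le e^{-z}.$$
The last inequality holds for all $z\ge1$ once $u_0$ is large, because $f_j\log u\le2^{j+1}u$ is negligible against $u^{2j}$, uniformly in $j\ge3$.

The cost of this first phase is $c_0+R+X$, where $c_0$ is a constant and $X=\xi_{n-1}+\xi_n$. Given $\mathcal F_{n-2}$, the variable $X$ is centered normal with variance at most $K_2z$, for a constant $K_2$. If instead $Q<\sqrt z\,u_0^{f_3}$, buy at once. The cost then has the same form with $R=0$ and $X=\xi_1$. In both cases the first phase lasts at most $1+\log_\varphi\log Q$ periods.

Now fix $\gamma'<\gamma$ and $\delta\in(0,1)$. Start the strategy of Lemma 5 from the cushion
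$$w=2\sqrt{K_2}\,z-X,$$
which ignores $R$. The normal bounds on $X$ give
$$\mathbb E[w_-^2]\le K_2z\,e^{-2z},\qquad \mathbb E[e^{\theta w/2}]\le\exp\left(\theta\sqrt{K_2}\,z+\theta^2K_2z/8\right)\le e^{\delta z},$$
provided the constant $\theta$ is small enough. Run the strategy for $m=\lceil8(1+2\delta)^2z^2/\gamma'\rceil$ periods. The total cost is $C=c_0+2\sqrt{K_2}\,z+R-w_{\rm end}$. Therefore
$$\operatorname{Var}[C]\le2e^{-2z}+2Ke^{-(1+\delta)z}+2K_2z\,e^{-2z}\le e^{-z}=V$$
for all $z$ above a threshold that does not depend on $Q$. Letting $\delta\downarrow0$ and $\gamma'\uparrow\gamma$ completes the proof. □
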